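# The Order of Convergence of Differential Dynamic Programming on Long Discounted Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the quadratic convergence of Differential Dynamic Programming (DDP) holds uniformly in the horizon when costs are discounted. Under uniform second-order conditions it does if the optimal closed loop is exponentially stable. Near a controllable linear-quadratic problem whose optimal closed loop is exponentially unstable, no algorithm made of forward and backward passes, with boundedly many evaluations per stage in each pass, has a uniform rate better than linear. For strongly convex problems in which the control is the next state, we find the discount factor at which the rate changes. We then give a nested form of DDP that does not need stability. Under the same second-order conditions, and given a sufficiently accurate approximate policy and value function, it finds the first control to accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations of each stage. Its total number of evaluations has the optimal order among deterministic algorithms.

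## Introduction

We consider the discounted optimal control problem

$$\min_{u_1,\dots,u_N}\ \sum_{t=1}^{N}\delta^{t-1}g_t(x_t,u_t)\tag{P}$$

$$\text{where}\quad x_{t+1}=f_t(x_t,u_t),\qquad x_1\ \text{given},$$

with $x_t\in R^n$, $u_t\in R^m$ and $0<\delta\le1$.

An iteration of Mayne's DDP algorithm [8] consists of a backward and a forward pass over the stages. Pantoja [14] and Murray and Yakowitz [9] proved its quadratic convergence by comparison with Newton's method. Liao and Shoemaker [7] argued instead by induction on the number of stages. In these results, and in the recent analyses [2] and [17], the constants may depend on $N$. But DDP is used because an iteration costs $O(N)$, and the whole computation has this cost only if the rate does not deteriorate with $N$.

Our starting point is estimate (57) of [7]. It treats the last stage as an isolated Newton step and omits the error carried in by the state. For fixed $N$ this term is of second order and does no harm. On a long horizon it is multiplied by the Jacobians of the optimal closed loop. When $\delta<1$, this loop can be unstable [15], and even chaotic, although the problem is strictly convex [3]. Write $L=\log(1/\varepsilon)$, where $\varepsilon$ is the accuracy required in $u_1$. We prove the following.

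- Under uniform second-order conditions, and given an approximate policy and value function of a fixed small error, DDP on nested windows needs $O(\log L)$ evaluations at each of $O(L)$ stages. Stability is not required. If the closed loop is exponentially stable, ordinary DDP already converges quadratically, uniformly in $N$ (Theorem 1).
- On arbitrarily small smooth perturbations of a controllable linear-quadratic model with an exponentially unstable closed loop, every algorithm needs $\Omega(L)$ passes in the worst case, if a pass evaluates each stage a bounded number of times. This covers Newton's method, multiple shooting, randomized methods and derivatives of all orders (Theorem 2).
- Every deterministic algorithm needs $\Omega(L\log L)$ evaluations in the worst case, already for scalar problems (Theorem 3).
- For strongly convex costs with Lipschitz Hessians and $x_{t+1}=u_t$, the optimal number of passes changes from $\Theta(\log L)$ to $\Theta(L)$ across an explicit curve in the discount factor and the condition number. No initial approximation is assumed here (Theorem 4).

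Arithmetic is exact throughout. The lower bounds use time-varying $C^\infty$ costs that are not analytic. We do not settle the borderline cases, namely spectral radius one and the critical curve itself.

## Convergence Proofs That Are Uniform in the Horizon

For undiscounted problems, horizon-independent sensitivity bounds were obtained by Na and Anitescu [10], and a uniform local rate for a Newton-type method by Na, Anitescu and Kolar [11]. Conclusion (A) below is the expected counterpart for DDP. Conclusion (B) is the new part. Its algorithm takes one Newton-type step for each added stage, as real-time iterations do [4]. Its window lengths follow the doubling pattern of relaxed power series arithmetic [6].

We write $z=(x,u)$, and $|\cdot|$ for Euclidean and induced norms. It is convenient to continue (P) by $f_t=0$ for $t\ge N$ and $g_t=|u|^2/2$ for $t>N$. Let $(z_t^*)$ be a stationary trajectory with costates $Q_t^*$, so that

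$$\nabla H_t(z_t^*)=(Q_t^*,0),\qquad H_t\doteq g_t+\delta\,Q_{t+1}^{*\top}f_t,\qquad Q_t^*=0\ \ (t>N).\tag{1}$$

Let $S_t^*,C_t^*,\beta_t^*,P_t^*$ be the matrices produced by (A.2) and (A.3) of the Appendix along this trajectory, with $P_t^*=0$ for $t>N$. The closed-loop Jacobian is $F_t\doteq f_{t,x}(z_t^*)+f_{t,u}(z_t^*)\beta_t^*$. For a nominal trajectory $(\bar z_t)$, which is always feasible, put $e_t\doteq|\bar z_t-z_t^*|$.

**Theorem 1:** *Assumptions:* There are constants $K\ge1$, $\lambda>0$ and $0<\gamma\le1$ such that the following hold for all $t$.

1) On the unit ball about $z_t^*$, the functions $f_t$ and $H_t$ are $C^2$, the derivatives $f_t'$, $f_t''$, $\nabla^2H_t$ are bounded by $K$, and $\nabla^2H_t$ is $K$-Lipschitz.

2) $|P_t^*|\le K$ and $C_t^*\succeq I/K$.

3) $|F_{t-1}\cdots F_s|\le K\lambda^{t-s}$ for $s<t$, and $\delta\lambda^2<1$.

4) A policy $\pi_t$ and a value function $W_t$ are given, both zero for $t>N$. On the unit ball about $x_t^*$, the derivatives $\pi_t'$ and $\nabla^2W_t$ are $\gamma$-Hölder with constant $K$. At $x_t^*$, the quantities $\pi_t,\pi_t',\nabla W_t,\nabla^2W_t$ are within $\eta$ of $u_t^*,\beta_t^*,Q_t^*,P_t^*$.

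*Conclusion:* There are constants $c,\eta_0>0$, $0<\vartheta<1$ and an integer $b$, depending only on $K,\lambda,\gamma,\delta$, such that the following hold for $\eta\le\eta_0$.

(A) If $\lambda<1$ and $e=\max_te_t\le\eta_0$, one iteration of ordinary DDP gives a trajectory with maximal error at most $ce^2$. If $\lambda<1$, the trajectory generated by $(\pi_t)$ has $e\le c\eta$.

(B) Whether or not $\lambda<1$, the nested algorithm of the Appendix is well defined, and after its round $T$,

$$e_t\le c\,\eta\,\vartheta^{T-t}\qquad(1\le t\le T).\tag{2}$$

By then each stage has been included in at most $b(1+\log_2T)$ sweeps.

Taking $T=O(L)$ in (2) gives $u_1^*$ to accuracy $\varepsilon$ with $O(L)$ passes and $O(L\log L)$ evaluations. Taking $T=N+O(L)$ gives all the controls with $O(N\log(N+L))$ evaluations of the original stages.

Assumption 3) allows exponential instability. It follows from 2) if $\nabla^2H_t(z_t^*)\succeq I/K$ for $t\le N$, where we may take $K>1$. Indeed, then $P_t^*\succeq I/K+\delta F_t^\top P_{t+1}^*F_t$, which gives 3) with $\delta\lambda^2=1-K^{-2}$. Estimates of this kind go back at least to Santos [18].

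**Proof:** Constants in $O(\cdot)$ depend only on $K,\lambda,\gamma,\delta$.

a) *One stage.* In a backward pass define

$$q_t\doteq Q_t+P_t(x_t^*-\bar x_t)-Q_t^*,\qquad R_t\doteq P_t-P_t^*,\qquad \hat\pi_t(x)\doteq\bar u_t+\alpha_t+\beta_t(x-\bar x_t).$$

Thus $q_t$ is the gradient error of the quadratic value model at $x_t^*$. Put $\sigma=e_t+|q_{t+1}|+|R_{t+1}|$ and $\iota_t=|q_{t+1}|+e_t^2$. We claim that for small $\sigma$ the matrix $C_t$ is positive definite and

$$R_t=\delta F_t^\top R_{t+1}F_t+O(e_t+|q_{t+1}|+\sigma^2),\tag{3}$$

$$q_t=\delta F_t^\top q_{t+1}+O(\sigma|q_{t+1}|+e_t^2),\tag{4}$$

$$\hat\pi_t(x)-u_t^*=\beta_t^*(x-x_t^*)+O(\sigma|x-x_t^*|+\iota_t).\tag{5}$$

Let $\Delta=z_t^*-\bar z_t$ and $w=Q_{t+1}-Q_{t+1}^*$. Derivatives without an argument are taken at $\bar z_t$. Since $x_{t+1}^*-\bar x_{t+1}=f_t'\Delta+O(e_t^2)$, we have

$$w=q_{t+1}-P_{t+1}f_t'\Delta+O(e_t^2).$$

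By (A.2),

$$S_t=\nabla^2H_t+\delta\,w\cdot f_t''+\delta f_t'^{\top}P_{t+1}f_t'=S_t^*+\delta f_t'(z_t^*)^\top R_{t+1}f_t'(z_t^*)+O(e_t+|q_{t+1}|).$$

Hence $C_t\succeq I/(2K)$ and $\beta_t=\beta_t^*+O(\sigma)$. The derivative of the Schur complement $S_t\mapsto P_t$ at $S_t^*$ is $X\mapsto J^\top XJ$, where $J=\binom{I}{\beta_t^*}$. This proves (3).

The gradient at $z_t^*$ of the quadratic stage model is

$$\begin{aligned}(\omega_x,\omega_u)&=(\nabla H_t+\nabla^2H_t\,\Delta)+\delta f_t'^{\top}(w+P_{t+1}f_t'\Delta)+\delta(w\cdot f_t'')\Delta\\&=(Q_t^*,0)+\delta f_t'(z_t^*)^\top q_{t+1}+O(e_t^2+e_t|q_{t+1}|).\end{aligned}$$

Minimizing the model over $u$ gives $\hat\pi_t(x)=u_t^*-C_t^{-1}\omega_u+\beta_t(x-x_t^*)$ and $Q_t^*+q_t=\omega_x+\beta_t^\top\omega_u$. These identities prove (4) and (5).

b) *One sweep.* Fix $\lambda<\lambda_1<\mu$ with $\delta\mu^2<1$, and with $\mu<1$ if $\lambda<1$. Then $\delta\mu<1$ as well. The norms

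$$|y|_t\doteq\sup_{j\ge0}\lambda_1^{-j}|F_{t+j-1}\cdots F_ty|$$

satisfy $|y|\le|y|_t\le K|y|$ and $|F_ty|_{t+1}\le\lambda_1|y|_t$. We measure $q_t$ and $R_t$ in the associated norms for linear and bilinear forms.

Consider a sweep over $a\le t\le T$. Suppose that the $e_t$, $|q_{T+1}|$ and $|R_{T+1}|$ are at most a small constant $r$. While $\sigma$ is small, (3) and (4) give

$$|q_t|_t\le\delta\mu|q_{t+1}|_{t+1}+O(e_t^2),\qquad |R_t|_t\le\delta\mu^2|R_{t+1}|_{t+1}+O(e_t+|q_{t+1}|).$$

By backward induction, $|q_t|_t\le r$ and $|R_t|=O(r)$. So $\sigma=O(r)$ at every stage, and the backward pass is well defined. Summing the first inequality gives

$$\iota_t=O\Big((\delta\mu)^{T-t}|q_{T+1}|+\sum_{s=t}^T(\delta\mu)^{s-t}e_s^2\Big).\tag{6}$$

In the forward pass let $y_t=|x_t-x_t^*|_t$. If $y_t\le r$, then (5) and Taylor's formula give $x_{t+1}-x_{t+1}^*=F_t(x_t-x_t^*)+O(ry_t+\iota_t)$. For small $r$ it follows that

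$$y_{t+1}\le\mu y_t+O(\iota_t),\qquad|u_t-u_t^*|=O(y_t+\iota_t).\tag{7}$$

c) *Proof of (A).* Here $\mu<1$, $T=N$ and $q_{N+1}=R_{N+1}=0$. By (6), $\iota_t=O(e^2)$. Since $y_1=0$, induction in (7) gives $y_t=O(e^2)\le r$, and the first assertion follows. Along the trajectory of $(\pi_t)$, assumption 4) gives $y_{t+1}\le\mu y_t+O(\eta)$ while $y_t$ is small. This proves the second assertion.

d) *The windows.* Choose $\theta$ with $\delta\mu<\theta<\min(1,1/\mu)$. Then choose $b\ge4$ so large that $\vartheta\doteq\theta^{1-2/b}$ satisfies $\mu\vartheta<1$. Note that $\vartheta^2\le\theta$.

Let $2^{\nu(\tau)}$ be the largest power of 2 dividing $\tau$. The window of round $\tau$ contains stage $s$ exactly when $0\le\tau-s<b2^{\nu(\tau)}$. For each value of $\nu(\tau)$, at most $b$ rounds have this property. This proves the count in (B).

For $s\le T$ let $\tau_T(s)$ be the last round up to $T$ whose window contains $s$. We claim that

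$$\tau_T(s)-s\ge(1-2/b)(T-s).\tag{8}$$

Let $j\ge0$ be the least integer with $T-s<b2^j$. If $j=0$, then $\tau_T(s)=T$. Otherwise $2^j\le2(T-s)/b$, and the largest multiple $\tau\le T$ of $2^j$ satisfies $T-\tau<2(T-s)/b$. In particular $s<\tau<s+b2^j$, so its window contains $s$. This proves (8).

e) *Proof of (B).* We show by induction on $T$ that, for a suitable constant $A$, the trajectory after round $T$ satisfies

$$y_{s+1}\le\mu y_s+A\eta\,\theta^{\tau_T(s)-s},\qquad|u_s-u_s^*|\le A\big(y_s+\eta\,\theta^{\tau_T(s)-s}\big)\qquad(s\le T).\tag{9}$$

By (8), the inequalities (9) for $s<t$ imply

$$y_t\le A\eta\sum_{s<t}\mu^{t-1-s}\vartheta^{T-s}\le\frac{A\eta}{1-\mu\vartheta}\,\vartheta^{T+1-t}.\tag{10}$$

Thus (9) implies (2).

There is nothing to prove for $T=0$. Assume (9) after round $T-1$. Once stage $T$ has been appended, (9), (10) and assumption 4) give

$$e_t\le A'\eta\,\vartheta^{T-t}\quad(t\le T),\qquad|\bar x_{T+1}-x_{T+1}^*|\le A'\eta,$$

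where $A'$ depends on $A$ but not on $T$ or $\eta$. The Hölder condition gives

$$|q_{T+1}|\le\eta+K(A'\eta)^{1+\gamma},\qquad|R_{T+1}|\le\eta+K(A'\eta)^\gamma.$$

If $\eta$ is small in terms of $A$, then part b) applies, $|q_{T+1}|\le2\eta$, and $e_t^2\le\eta\,\theta^{T-t}$. Since $\delta\mu<\theta$, (6) yields $\iota_t=O(\eta\,\theta^{T-t})$ with a constant that does not depend on $A$. We fix $A$ from this constant and those in (7), and then fix $\eta_0$.

Stages before the window are unchanged, so they still satisfy (9). Inside the window we proceed forward. If (9) holds for $s<t$, then $y_t\le r$ by (10), and (7) gives (9) for $s=t$. This completes the induction. ∎

## Lower Bounds on Passes and Evaluations

We next show that both counts for the nested algorithm have the optimal order. The proof of Theorem 2 is a pointer-chasing argument, in the spirit of Nisan and Wigderson [13], in which the pointers are created by the optimal dynamics. The proof of Theorem 3 uses a resisting oracle, as in Nemirovski and Yudin [12]. A $\log\log(1/\varepsilon)$ lower bound for a single strongly convex function appears in Arjevani, Shamir and Shiff [1]. Gonzalez et al. [5] relate Lyapunov exponents to the parallel simulation of a given system. Such a simulation takes only one pass in our model.

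An *evaluation* names a stage $t$ and an arbitrary point $z$, and returns $f_t$, $g_t$ and all their derivatives at $z$. A *pass of width $M$* is a sequence of evaluations whose stages are in nondecreasing or nonincreasing order, with at most $M$ evaluations at any stage. An algorithm groups its evaluations into passes as it proceeds. Each evaluation may depend on all earlier answers, and computation and memory are free.

A *linear-quadratic model* consists of a discount $\delta<1$, a linear map $f$ with $(f_x,f_u)$ controllable, and a quadratic form $g$. We require that (A.2) and (A.3) have a constant solution $P,C,\beta$ with $C\succ0$, and that the spectral radius $\rho$ of $F=f_x+f_u\beta$ satisfies $\delta\rho^2<1$. By standard Riccati theory applied to $\sqrt\delta f$, this holds whenever $g$ is positive definite.

For $p\ge3$, a *$(p,\eta)$-perturbation* of the model is a problem (P) with

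$$f_t=f,\quad g_t=g+\varphi_t\quad(t<N),\qquad g_N=\tfrac12(x^\top Px+|u|^2),$$

where $\varphi_t\in C^\infty$ and its derivatives of orders $0,\dots,p$ are bounded by $\eta$.

**Lemma:** Let $\lambda>\rho$ and $\delta\lambda^2<1$. For small $\eta$, every $(p,\eta)$-perturbation is strongly convex in the controls. Its solution satisfies assumptions 1) to 4), with $O(\eta)$ in place of $\eta$, when $\pi_t$ and $W_t$ are those of the unperturbed problem. The threshold for $\eta$ and the constants in 1) to 4) are independent of $N$.

**Proof:** The unperturbed cost is a constant plus $\frac12\sum_{t<N}\delta^{t-1}(u_t-\beta x_t)^\top C(u_t-\beta x_t)+\frac12\delta^{N-1}|u_N|^2$. Since $\delta\rho^2<1$, its second variation is at least a constant times $\sum_t\delta^t|\Delta z_t|^2$. Strong convexity therefore survives the perturbation.

Put $(v_t^x,v_t^u)=\nabla\varphi_t(z_t^*)$. The optimality conditions are those of the model with these linear terms added. So $Q_t^*=Px_t^*+w_t$, where $w_N=0$ and, for $t<N$,

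$$w_t=v_t^x+\beta^\top v_t^u+\delta F^\top w_{t+1},\qquad u_t^*=\beta x_t^*-C^{-1}(v_t^u+\delta f_u^\top w_{t+1}).\tag{11}$$

As $\delta\rho<1$, we get $w_t=O(\eta)$. As in (3), the matrices $X_t=P_t^*-P$ satisfy $X_t=\delta F^\top X_{t+1}F+O(\eta+|X_{t+1}|^2)$, with $X_N=0$. Hence $X_t$, $C_t^*-C$, $\beta_t^*-\beta$ and $F_t-F$ are $O(\eta)$ for $t<N$. Assumption 3) follows by using a norm in which $F$ has norm less than $\lambda$. ∎

Thus for $\rho<1$, DDP converges quadratically on all small perturbations, uniformly in $N$. For $\rho>1$ we have the following.

**Theorem 2:** *Assumptions:* The model has $\rho>1$. The state $x_1$, the order $p\ge3$ and a sufficiently small $\eta>0$ are fixed. The algorithm knows the model, may be randomized, and outputs $\hat u_1$ after at most $k\ge1$ passes of width $M\ge1$.

*Conclusion:* There is a constant $c$, independent of $k$, $M$ and the algorithm, such that for every $N\ge ck\log(2M)$ some $(p,\eta)$-perturbation gives

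$$\Pr\big(|\hat u_1-u_1^*|\ge(2M)^{-ck}\big)\ge\tfrac12.\tag{12}$$

For the model $f=2x+u$, $g=u^2/2$, $\delta<1/4$, the perturbation may be taken 1-periodic in $x$, provided $2M$ is replaced by $2kM$ in both places.

In the last case the state space is a circle and the unperturbed optimal dynamics is the doubling map. So $\Omega(L/\log L)$ passes of fixed width can be necessary even on a compact state space.

**Proof:** Constants depend only on the model, $p$ and $\eta$.

a) *Response to linear terms.* Suppose that $v_s^\top x$ is added to the cost at stage $s$. By (11), the optimal state $x_t$ changes by $-G(t,s)v_s$, where

$$G(t,s)=\begin{cases}F^{t-s}\Gamma_s,&t\ge s,\\ \Gamma_t(\delta F^\top)^{s-t},&t\le s,\end{cases}\qquad\Gamma_s=\sum_{i=0}^{s-2}\delta^{i+1}F^if_uC^{-1}f_u^\top(F^\top)^i.$$

The $\Gamma_s$ are bounded because $\delta\rho^2<1$. By controllability, $\Gamma_s\succeq\Gamma_{n+1}\succ0$ for $s>n$.

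Let $\tilde v$ be an eigenvector of $F^\top$ for an eigenvalue of modulus $\rho$, scaled so that $v=\operatorname{Re}\tilde v$ is a unit vector. Then $|(F^\top)^jv|$ is bounded below for $j\ge0$, and $|\tilde v^\top F^j\Gamma_sv|\ge\rho^jv^\top\Gamma_sv$. Hence, for some $c_1>0$,

$$|G(t,s)v|\ge c_1\rho^{t-s}\quad(t\ge s-1>n),\qquad|G(t,s)|=O(\delta^{(s-t)/2})\quad(t\le s+1).\tag{13}$$

By controllability again, after decreasing $c_1$, any $n$ consecutive integers $s\ge2$ include one with

$$|C^{-1}f_u^\top(F^\top)^{s-2}v|\ge c_1.\tag{14}$$

b) *A random perturbation.* Let $\xi>0$ be small. Let $\ell=O(\log(1/\xi))$ be the least integer with

$$\ell\ge n+2,\qquad\delta^{\ell/2}\le\xi^2,\qquad\rho^{-\ell}\le\xi^{p(p+1)+3}.$$

For $j=1,\dots,3k$ choose $t_j\in[2j\ell,2j\ell+n)$ satisfying (14), and let $N>t_{3k}+1$. We define $h=6k$ *levels*, grouped in pairs, with stages and radii

$$s_{2j-1}=t_j+1,\quad r_{2j-1}=\xi,\qquad s_{2j}=t_j,\quad r_{2j}=\xi^{p+1}.$$

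The stages of pairs $j'<j$ are at least $(j-j')\ell$ apart. No three consecutive levels have their stages in monotone order.

Let $\zeta_1,\dots,\zeta_h$ be independent and uniform on $[-1,1]$. Fix $\psi\in C^\infty$ with compact support in the open unit ball and with $\psi(y)=v^\top y$ for $|y|\le1/2$. Define

$$o_i=F^{s_i-1}x_1-\sum_{i'<i}\zeta_{i'}r_{i'}^pG(s_i,s_{i'})v,\qquad\varphi_{s_i}(x)=\zeta_ir_i^{p+1}\psi\Big(\frac{x-o_i}{r_i}\Big),\tag{15}$$

and let the other $\varphi_t$ vanish. The derivatives of order at most $p$ are $O(\xi)$, so this is a $(p,\eta)$-perturbation for small $\xi$.

Let $(x_t)$ be the optimal trajectory of the model with the linear terms $\zeta_ir_i^pv^\top x$ added at the stages $s_i$. Then

$$|x_{s_i}-o_i|\le\sum_{i'\ge i}r_{i'}^p|G(s_i,s_{i'})|.$$

By (13) this is $O(\xi^p)$ for odd $i$ and $O(r_i^p+\xi^p\delta^{\ell/2})$ for even $i$. In both cases it is less than $r_i/2$. So the trajectory meets each $\varphi_{s_i}$ where its gradient is $\zeta_ir_i^pv$. By convexity it solves the perturbed problem. In particular, by (11) and (14), $u_1^*$ is an affine function of $\zeta_h$ whose slope has norm at least

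$$\kappa_0\doteq c_1\delta^{s_h}r_h^p=\xi^{O(k)}.\tag{16}$$

c) *The centers are hard to guess.* Let $i'<i$, fix a point $x$, and condition on all variables except $\zeta_{i'}$. By (15),

$$\Pr(|x-o_i|<r_i)\le\frac{r_i}{r_{i'}^p|G(s_i,s_{i'})v|}\le(c_2\xi)^{i-i'}\tag{17}$$

for a constant $c_2\ge1$. To check the last step we use (13). If the two levels form a pair, the quotient is $O(\xi)$. If they lie in pairs $j'<j$, it is $O(\xi^{-p(p+1)}\rho^{-(j-j')\ell})=O(\xi^{3(j-j')})$, and $i-i'\le3(j-j')$.

d) *Progress in $k$ passes.* Fix the random choices of the algorithm. An evaluation *hits* level $i$ if its stage is $s_i$ and its state satisfies $|x-o_i|<r_i$. A hit is a *record* if its level exceeds that of every earlier hit. The *pattern* of a run lists, for each record, its level, its pass, and its position among the evaluations of that stage in that pass.

Fix a pattern with levels $i_1<\dots<i_d=h$, and put $i_0=0$. Run the algorithm on the problem that has only the first $i_{j-1}$ functions of (15). Let $Y_j$ be the state it evaluates in the place assigned to the $j$th record, or $0$ if there is no such evaluation. This point depends only on $\zeta_1,\dots,\zeta_{i_{j-1}}$.

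If the pattern occurs, the true run agrees with this run until that evaluation. So all the events $\mathcal E_j=\{|Y_j-o_{i_j}|<r_{i_j}\}$ occur. The event $\mathcal E_j$ is determined by $\zeta_1,\dots,\zeta_{i_j}$, and

$$\Pr(\mathcal E_j\mid\zeta_1,\dots,\zeta_{i_{j-1}})\le(c_2\xi)^{i_j-i_{j-1}-1}.$$

This is trivial if the exponent is zero, and otherwise follows from (17) with $i'=i_{j-1}+1$. The pattern therefore has probability at most $(c_2\xi)^{h-d}$.

Split the levels into $2k$ consecutive triples. If all levels of a triple are records, the pass changes between the first and the last of them, because their stages are not monotone. There are fewer than $k$ changes of pass. Hence $h-d\ge k$ for every pattern that can occur.

There are at most $(M+1)^h$ choices of levels and positions, and at most $2^{h+k}$ choices of the nondecreasing pass numbers. Consequently

$$\Pr(\text{level }h\text{ is hit})\le\big(2^7(M+1)^6c_2\xi\big)^k\le\tfrac14\tag{18}$$

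if $\xi$ is a sufficiently small constant times $(2M)^{-6}$.

e) *The error.* If level $h$ is not hit, the output equals the output on the problem without $\varphi_{s_h}$. The latter does not depend on $\zeta_h$. By (16) it is within $\kappa_0/4$ of $u_1^*$ with probability at most $1/4$. With (18), the error is at least $\kappa_0/4=(2M)^{-O(k)}$ with probability at least $1/2$. Averaging over the random choices of the algorithm and then fixing $\zeta$ proves (12).

f) *The periodic case.* Here $P=0$ and $F=2$. Extend each function in (15) periodically, and define hits modulo 1. Part b) is unchanged. The probability in (17) is now at most $2r_i$ plus twice the quotient shown there, hence $O(\xi)$.

As in d), a run that hits level $h$ has a record that skips a level. There are at most $h^2kM$ choices of its level, its pass, its position and the previous record level. Each has probability $O(\xi)$. So the probability in (18) is at most $1/4$ when $\xi$ is a small constant times $k^{-3}M^{-1}$, and e) applies. ∎

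We now count evaluations, which may be made in any order.

**Theorem 3:** *Assumptions:* The model has $n=m=1$, $f=u$ and a positive definite $g$ with $g_{xu}\ne0$. Also $x_1=0$, $p\ge3$, and $\eta>0$ is sufficiently small. A deterministic algorithm finds $u_1^*$ within $\varepsilon$ on every $(p,\eta)$-perturbation with a given horizon $N\ge L$.

*Conclusion:* There is $c>0$, depending only on the model, $p$ and $\eta$, such that for all small $\varepsilon$ the following holds on some perturbation. The algorithm makes at least $c\log L$ evaluations in each pair of stages $\{2j-1,2j\}$ with $j\le cL$.

Every $F\ne0$ with $\delta F^2<1$ arises from such a model: take $2g=a(u-Fx)^2+x^2-\delta u^2$ with $a$ large.

**Proof:** a) We build the costs while answering the algorithm. For each pair $j\le cL$ we keep a number $y_j$, initially $0$, and a radius $r_j$, initially a small constant $r_0$. The *centers* of stages $2j-1$ and $2j$ are $(0,y_j)$ and $(y_j,0)$. All later stages have center $0$ and are not perturbed. We maintain two properties of the open disc of radius $r_j$ about each center of pair $j$:

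- the stage cost equals $g(z-\text{center})$ plus a constant on the disc;
- the disc contains no earlier evaluation of that stage.

Before answering an evaluation in pair $j$, put $d=r_j^{p+1}$ and move $y_j$ by $d$ or $-d$. One of these choices puts the center of the evaluated stage at distance at least $d$ from the evaluated point. The move is made by adding, to each of the two stage costs, a smooth function supported in the old disc and linear on the disc of half its radius. Its derivatives up to order $p$ are $O(dr_j^{1-p})=O(r_j^2)$. We then replace $r_j$ by $d$ and answer.

Earlier answers remain correct, and for small $r_0$ the total perturbation is at most $\eta/2$. We stop changing a pair once it has received $c\log L$ evaluations. Thus there are finitely many changes, and the run is a run on the final problem. Its solution passes through the centers, since they form a feasible trajectory and minimize every stage cost.

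b) Suppose that pair $j$ received fewer than $c\log L$ evaluations. For small $c$, the number $d=r_j^{p+1}$ is at least $\exp(-O(\sqrt L))$. Add to $g_{2j-1}$ one more function of the same kind, with gradient $(0,d)$ at the center. The new problem gives the same answers. Let $\Delta$ denote differences between the two solutions.

With the new costs, both trajectories satisfy

$$\partial_ug_{t-1}(x_{t-1},x_t)+\delta\,\partial_xg_t(x_t,x_{t+1})=0\qquad(2\le t\le2j-1).$$

The mixed derivatives are bounded away from zero, so $|\Delta x_{t+1}|=O(|\Delta x_t|+|\Delta x_{t-1}|)$. Hence $|\Delta z_{2j-1}|\le e^{O(j)}|\Delta u_1|$.

The optimal cost-to-go $V_{2j}$ is the same in both problems. It is convex, and it is an infimum of functions of $x$ with uniformly bounded second derivatives. So $V_{2j}'$ is uniformly Lipschitz. With the new cost, the Lipschitz function $\partial_ug_{2j-1}(x,u)+\delta V_{2j}'(u)$ vanishes at the new $z_{2j-1}$ and equals $d$ at the old one. Therefore $|\Delta u_1|\ge e^{-O(j)}d$. This exceeds $2\varepsilon$ when $c$ and $\varepsilon$ are small, so the algorithm fails on one of the two problems. ∎

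## The Critical Discount Factor for Strongly Convex Problems

Conditions that compare curvature with the discount rate are classical in turnpike theory; see Rockafellar [16]. The next theorem shows that a condition of this kind decides whether second and higher derivatives can improve the order of the number of passes.

**Theorem 4:** *Assumptions:* The numbers $0<\delta<1$, $\kappa>1$ and $M\ge1$ are fixed. We consider all problems (P), with any $N$ and any $n=m$, such that

1) $f_t(x,u)=u$ and $|x_1|\le1$;

2) $I\preceq\nabla^2g_t\preceq\kappa I$, $\nabla^2g_t$ is 1-Lipschitz, and $|\nabla g_t(0)|\le1$.

Let $k(\varepsilon)$ be the least number of passes of width $M$ with which a deterministic algorithm finds $u_1^*$ within $\varepsilon$ on all of them. Put

$$\chi\doteq\frac{\kappa-1}{\kappa+1}\cdot\frac{\sqrt{2(1+\delta^2)}}{1+\delta}.$$

*Conclusion:* As $\varepsilon\to0$,

$$k(\varepsilon)=\Theta(\log\log(1/\varepsilon))\ \text{ if }\chi<1,\qquad k(\varepsilon)=\Theta(\log(1/\varepsilon))\ \text{ if }\chi>1.\tag{19}$$

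The first order is attained by a bounded number of gradient steps followed by DDP. The second is attained by gradient steps alone.

The equation $\chi=1$ has a root $\delta\in(0,1)$ exactly when $\kappa>3+2\sqrt2$. For large $\kappa$ the root satisfies $1-\delta\sim4/\sqrt\kappa$.

**Proof:** a) *A gradient iteration.* Put $\bar\kappa=(\kappa+1)/2$ and $\hat\kappa=(\kappa-1)/2$. Write $\nabla g_t(z)=\bar\kappa z+h_t(z)$, so that $h_t=(h_t^x,h_t^u)$ is $\hat\kappa$-Lipschitz. With $z_t=(u_{t-1},u_t)$ and $u_0=x_1$, the optimality conditions for $\vec U=(u_1,\dots,u_N)$ read $\vec U=\Psi(\vec U)$, where

$$\Psi_t=-\frac{h_t^u(z_t)+\delta h_{t+1}^x(z_{t+1})}{\bar\kappa(1+\delta)}\quad(t<N),\qquad\Psi_N=-\frac{h_N^u(z_N)}{\bar\kappa}.$$

One pass computes $\Psi$, and the components of $\Psi(0)$ are bounded independently of $N$ and $n$.

For positive weights $w_t$ define

$$\|\Delta\vec U\|_w^2=\sum_tw_t|\Delta z_t|^2=\sum_{t<N}(w_t+w_{t+1})|\Delta u_t|^2+w_N|\Delta u_N|^2.$$

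By the Cauchy–Schwarz inequality,

$$|\Delta h_t^u+\delta\Delta h_{t+1}^x|^2\le\Big(\frac1{w_t}+\frac{\delta^2}{w_{t+1}}\Big)\big(w_t|\Delta h_t^u|^2+w_{t+1}|\Delta h_{t+1}^x|^2\big).$$

Define

$$\Lambda(\omega)=\frac{\hat\kappa}{\bar\kappa}\cdot\frac{\sqrt{(1+\omega)(1+\delta^2/\omega)}}{1+\delta}\ \ge\ \frac{\hat\kappa}{\bar\kappa}.$$

Summing over $t$ shows that $\Psi$ has Lipschitz constant at most $\max_t\Lambda(w_{t+1}/w_t)$ in $\|\cdot\|_w$. For $w_t=\delta^t$ this is $\hat\kappa/\bar\kappa<1$. Hence $k(\varepsilon)=O(L)$ in all cases.

b) *The case $\chi<1$.* Since $\Lambda(1)=\chi$, there is $\omega<1$ with $\Lambda(\omega)<1$ and $\Lambda(1/\omega)<1$. Take the maximum over $j$ of the norms with weights $w_t=\omega^{|t-j|}$. This norm is equivalent to $\max_t|\Delta u_t|$, uniformly in $N$ and $n$, and $\Psi$ contracts in it. A bounded number of passes therefore makes $e=\max_te_t$ smaller than any prescribed constant.

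Because the dynamics is linear, a DDP iteration solves exactly the problem in which each $g_t$ is replaced by its quadratic Taylor polynomial at $\bar z_t$. The map $\hat\Psi$ of that problem has the same contraction bound, and $\hat\Psi(\vec U^*)-\vec U^*=O(e^2)$ in the maximum norm. Its fixed point is therefore within $O(e^2)$ of $\vec U^*$. Hence $k(\varepsilon)=O(\log L)$.

For the lower bound, take a scalar model with $g_{xu}\ne0$ whose Hessian has its eigenvalues in $(1,\kappa)$. From $\frac12Px^2=\min_u[g(x,u)+\frac12\delta Pu^2]$ and $P>0$ we get $1\le P\le\kappa$. So its small $(3,\eta)$-perturbations satisfy 1) and 2), and Theorem 3 gives $k(\varepsilon)=\Omega(\log L)$.

c) *The case $\chi>1$.* By Theorem 2 it suffices to find such a scalar model with $F>1$. Put $P=\bar\kappa(1-\delta)/(1+\delta^2)$ and consider the vectors

$$y=(1,F),\qquad y'=(P,-\delta PF)-\bar\kappa y.$$

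At $F=1$, direct calculation gives $|y'|/|y|=\hat\kappa/\chi<\hat\kappa$. Choose $F>1$ so close to 1 that $|y'|/|y|<\hat\kappa$ and $\delta F^2<1$.

Let $X$ be the multiple of a reflection that sends $y$ to $y'$, and let $g$ have Hessian $\bar\kappa I+X$. Its eigenvalues lie in $(1,\kappa)$, and $\nabla g(x,Fx)=(Px,-\delta PFx)$. Hence $u=Fx$ minimizes $g(x,u)+\frac12\delta Pu^2$, with value $\frac12Px^2$. This is a linear-quadratic model with closed loop $F>1$, and Theorem 2 gives $k(\varepsilon)=\Omega(L)$. ∎

## Appendix The Nested Differential Dynamic Programming Algorithm

The sweep below is the DDP iteration with unit step, restricted to the window $a\le t\le T$. We remove the factor $\delta^{t-1}$ from the quantities at stage $t$, and we use full Hessians where [7] uses half Hessians. An iteration of ordinary DDP is Sweep$(1,N)$.

**Sweep$(a,T)$**

**Step 1:** (Terminal data) Set $Q_{T+1}=\nabla W_{T+1}(\bar x_{T+1})$ and $P_{T+1}=\nabla^2W_{T+1}(\bar x_{T+1})$.

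**Step 2:** (Backward pass) For $t=T,\dots,a$, with derivatives taken at $\bar z_t$, compute

$$(E_t,D_t)=\nabla g_t+\delta f_t'^{\top}Q_{t+1},\tag{A.1}$$

$$S_t=\begin{pmatrix}A_t&B_t^\top\\B_t&C_t\end{pmatrix}=\nabla^2g_t+\delta\,Q_{t+1}\cdot f_t''+\delta f_t'^{\top}P_{t+1}f_t',\tag{A.2}$$

$$\beta_t=-C_t^{-1}B_t,\qquad P_t=A_t-B_t^\top C_t^{-1}B_t,\tag{A.3}$$

$$\alpha_t=-C_t^{-1}D_t,\qquad Q_t=E_t+\beta_t^\top D_t.\tag{A.4}$$

Here $Q\cdot f''=\sum_iQ_i\nabla^2f_i$.

**Step 3:** (Forward pass) Starting from $x_a=\bar x_a$, compute for $t=a,\dots,T$

$$u_t=\bar u_t+\alpha_t+\beta_t(x_t-\bar x_t),\qquad x_{t+1}=f_t(x_t,u_t).\tag{A.5}$$

Replace the nominal values by these.

**Nested Algorithm**

Set $\bar x_1=x_1$. In round $T=1,2,\dots$ do the following.

i) Append stage $T$ by setting $\bar u_T=\pi_T(\bar x_T)$ and $\bar x_{T+1}=f_T(\bar x_T,\bar u_T)$.

ii) Let $2^{\nu(T)}$ be the largest power of 2 dividing $T$, and put $a=\max\{1,\ T+1-b2^{\nu(T)}\}$.

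iii) Perform Sweep$(a,T)$.

## References

[1] Y. Arjevani, O. Shamir and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Math. Programming*, Vol. 178, pp. 327-360, 2019.

[2] K. Baumgärtner, F. Messerer and M. Diehl, "Local convergence behaviour of generalized Gauss-Newton multiple shooting, single shooting and differential dynamic programming," arXiv:2301.04047, 2023.

[3] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Econom. Theory*, Vol. 40, pp. 26-39, 1986.

[4] M. Diehl, H. G. Bock and J. P. Schlöder, "A real-time iteration scheme for nonlinear optimization in optimal feedback control," *SIAM J. Control Optim.*, Vol. 43, pp. 1714-1736, 2005.

[5] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson and S. W. Linderman, "Predictability enables parallelization of nonlinear state space models," *Advances in Neural Information Processing Systems*, 2025.

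[6] J. van der Hoeven, "Relax, but don't be too lazy," *J. Symbolic Comput.*, Vol. 34, pp. 479-542, 2002.

[7] L-Z. Liao and C. A. Shoemaker, "The proof of quadratic convergence of differential dynamic programming," Technical Report No. 917, School of Operations Research and Industrial Engineering, Cornell University, 1990.

[8] D. Mayne, "A second-order gradient method for determining optimal trajectories of non-linear discrete-time systems," *Internat. J. Control*, Vol. 3, pp. 85-95, 1966.

[9] D. M. Murray and S. Yakowitz, "Differential dynamic programming and Newton's method for discrete optimal control problems," *J. Optim. Theory Appl.*, Vol. 43, pp. 395-414, 1984.

[10] S. Na and M. Anitescu, "Exponential decay in the sensitivity analysis of nonlinear dynamic programming," *SIAM J. Optim.*, Vol. 30, pp. 1527-1554, 2020.

[11] S. Na, M. Anitescu and M. Kolar, "A fast temporal decomposition procedure for long-horizon nonlinear dynamic programming," arXiv:2107.11560, 2021.

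[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, Vol. 22, pp. 211-219, 1993.

[14] J. F. A. De O. Pantoja, "Algorithm for constrained optimization problems," Ph. D. Thesis, Imperial College, University of London, 1983.

[15] R. Postoyan, L. Buşoniu, D. Nešić and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Automat. Contr.*, Vol. 62, pp. 2736-2749, 2017.

[16] R. T. Rockafellar, "Saddle points of Hamiltonian systems in convex Lagrange problems having a nonzero discount rate," *J. Econom. Theory*, Vol. 12, pp. 71-113, 1976.

[17] V. Roulet, S. Srinivasa, M. Fazel and Z. Harchaoui, "On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control," arXiv:2204.02322, 2022.

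[18] M. S. Santos, "Smoothness of the policy function in discrete time economic models," *Econometrica*, Vol. 59, pp. 1365-1382, 1991.
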